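\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\E}{{\bf E}\,}
\newcommand{\R}{{\bf R}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\QQ}{{\mathcal Q}}
\newcommand{\td}{{\widetilde D}}
\newcommand{\cqfd}{\hfill$\square$\medbreak}

\title{On the Supremum of Some Weighted Random\\ Dirichlet Polynomials: an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $(\e_n)$ be independent Rademacher random variables, and let the weights
$d(n)\ge 0$ satisfy $d(kp^j)\le Kd(k)j^H$ for all $k,j\ge1$ and all primes $p$.
We give a short proof that, for fixed $0\le\s<1$, the expected supremum over $t\in\R$ of
$|\sum_{n\le N}\e_n d(n)n^{-\s-it}|$ is $O(N^{1-\s}/\log N)$.
This contains both parts of a theorem of Lifshits and Weber. The proof rests on a
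factorization due to Erd\H os, the Cauchy--Schwarz inequality and a variance computation.
\end{abstract}

\section{Introduction}

Let $d(1),d(2),\ldots$ be nonnegative weights, and let $\e_1,\e_2,\ldots$ be independent
random signs, each equal to $\pm1$ with probability $1/2$. We are concerned with
\[
\DD_N(s)=\sum_{n\le N}\e_n d(n)n^{-s},\qquad s=\s+it.
\]
Suprema of such polynomials on vertical lines have been studied since Bohr, because their
growth in $N$ governs the uniform convergence of the corresponding Dirichlet series.

For $d\equiv1$ one has
\begin{equation}\label{HQ}
\E\sup_{t\in\R}|\DD_N(\s+it)|\asymp \frac{N^{1-\s}}{\log N}.
\end{equation}
This is due to Hal\'asz when $\s=0$ and to Queff\'elec when $0\le\s<1/2$; see \cite{Q}, and
\cite{LW1} for the history and another proof. Lifshits and Weber \cite{LW2} then considered
weights such that, for some $K,H>0$,
\begin{equation}\label{hyp}
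d(kp^j)\le K\,d(k)\,j^H\qquad\text{for all integers $k,j\ge1$ and all primes $p$.}
\end{equation}

{\bf Example.} The divisor function satisfies \eqref{hyp}. So does $\lambda^{\omega(n)}$ for
any $\lambda>0$, where $\omega(n)$ is the number of distinct prime factors of $n$.
\medskip

Their result involves the characteristic
\[
\td_2(N)=\max_{1\le m\le N}\Big(\frac1m\sum_{n\le m}d(n)^2\Big)^{1/2}.
\]
According to Theorem 1 of \cite{LW2}, if \eqref{hyp} holds and $0\le\s\le1/2$, then for $N\ge2$
\begin{equation}\label{LWa}
\E\sup_{t\in\R}|\DD_N(\s+it)|\le C_{d,\s}\,\frac{N^{1-\s}\,\td_2(N)}{\log N},
\end{equation}
and the factor $\td_2(N)$ can be omitted if, in addition,
\begin{equation}\label{LWb}
\td_2(N)=O(N^b)\quad\text{for some } b<(\sqrt5-1)/4.
\end{equation}

The proofs in \cite{LW1,LW2} lift $\DD_N$ to a torus by Kronecker's theorem, split it in two
according to the largest prime factor of $n$, and replace the signs by Gaussian variables. One
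part is then bounded by Slepian's lemma and the other by Dudley's entropy theorem. The closest
simplification known to us is due to Weber \cite{W}. Working with sub-multiplicative weights
and $\s<1/2$, he keeps this scheme but replaces the entropy estimate by a second use of
Slepian's lemma.

The proof given here needs none of these tools, and it uses no nets or concentration
inequalities. Its only input on the distribution of primes is Chebyshev's upper bound for
$\pi(x)$, the number of primes up to $x$. It yields the following statement.

\begin{thm}\label{t1}
Let $0\le\s<1$, and let the nonnegative weights $d(n)$ satisfy \eqref{hyp}. Then for every
integer $N\ge2$
\[
\E\sup_{t\in\R}|\DD_N(\s+it)|\le C\,d(1)\,\frac{N^{1-\s}}{\log N},
\]
where $C$ depends only on $K$, $H$ and $\s$.
\end{thm}

\begin{rem}\rm
Since $d(1)\le\td_2(N)$, Theorem \ref{t1} implies both assertions of \cite[Theorem 1]{LW2}.
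Condition \eqref{LWb} is not needed, and the range of $\s$ is larger. We do not recover the
finer estimates of \cite{LW1,LW2,W} for sums over integers free of large prime factors, nor do
we cover all the weights allowed in \cite{W}.
\end{rem}

\begin{rem}\rm
Nonnegativity of the weights is implicit in \cite{LW2}, where \eqref{hyp} is squared during
the proof. An example in Section 3 shows that it cannot simply be dropped. Real weights for
which $|d|$ satisfies \eqref{hyp} are covered by Theorem \ref{t1}, because their signs can be
absorbed into the $\e_n$.
\end{rem}

The ingredients of our argument are classical. The factorization \eqref{fact} below comes from
Erd\H os's work on multiplicative properties of sequences \cite{E}. Bounding a bilinear sum by
applying Cauchy--Schwarz and expanding the square is Vinogradov's method. Montgomery and
Vaughan \cite{MV} used it to obtain bounds of order $N/\log N$, on minor arcs, for exponential
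sums with multiplicative coefficients; here the random signs take the place of their additive
character. A bilinear form also appears in \cite{LW1,LW2,W}, for the integers having a large
prime factor. Our point is that Erd\H os's factorization makes the \emph{whole} polynomial a
single bilinear form, for which a weighted Cauchy--Schwarz inequality already gives the right
order.

\section{Proof of Theorem \ref{t1}}

We first take $\s=0$. We write $\DD_N(it)$ as a bilinear form with independent coefficients,
remove $t$ by Cauchy--Schwarz, and estimate what remains by second moments. Partial summation
then gives the other values of $\s$. The letter $C$ denotes constants depending at most on
$K,H,\s$, which may change from one occurrence to the next.

\medskip
{\bf Two standard estimates.} Applying \eqref{hyp} to each prime power in the factorization of
$n$, we get
\[
\frac{d(n)}{n^{1/60}}\le d(1)\prod_{p^j\|n}\frac{Kj^H}{p^{j/60}}.
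\]
As in the usual proof of the divisor bound, only finitely many pairs $(p,j)$ give a factor
larger than $1$. Hence $d(n)\le Cd(1)n^{1/60}$. If $d(1)=0$, there is nothing to prove. By
homogeneity we may therefore assume that $d(1)=1$, so that
\begin{equation}\label{div}
d(n)\le Cn^{1/60}.
\end{equation}

Next, let $0\le\alpha<1$ and $N\ge2$. For complex $a_n$ and $A(x)=\sum_{n\le x}a_n$ we have
\begin{equation}\label{abel}
\sum_{n\le N}\frac{a_n}{n^{\alpha}}=\frac{A(N)}{N^{\alpha}}
+\alpha\int_1^N\frac{A(x)}{x^{1+\alpha}}\,dx,
\qquad
\int_1^N\frac{dx}{x^{\alpha}\log 2x}\le C_\alpha\frac{N^{1-\alpha}}{\log N}.
\end{equation}
The identity is partial summation, and the inequality follows on splitting the integral at
$\sqrt N$.

\medskip
{\bf The bilinear form.} Fix $N\ge2$ and put $M=N^{2/3}$. Let $\QQ$ consist of the positive
integers up to $M$ together with the primes up to $N$. Every $n\le N$ can be written as
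\begin{equation}\label{fact}
n=qm,\qquad q\in\QQ,\quad m\le M.
\end{equation}
Indeed, if $n\le N^{1/3}$, take $q=1$. Otherwise let $q$ be the least divisor of $n$ exceeding
$N^{1/3}$, so that $m=n/q\le M$. If $q$ is not prime, it is a product of two smaller divisors
of $n$. Each of them is at most $N^{1/3}$, whence $q\le M$.

Choose one pair $(q,m)$ as in \eqref{fact} for each $n\le N$. Put $X_{q,m}=\e_{qm}d(qm)$ for
the chosen pairs, and $X_{q,m}=0$ for all others. Each sign is used once, so the $X_{q,m}$ are
independent and centered, and
\begin{equation}\label{bil}
\DD_N(it)=\sum_{q\in\QQ}q^{-it}\sum_{m\le M}X_{q,m}\,m^{-it}.
\end{equation}
Writing $w_q=N/q\ge1$, we have
\begin{equation}\label{X}
X_{q,m}=0\ \text{ unless }\ m\le w_q,\qquad\quad |X_{q,m}|\le Cw_q^{1/20}.
\end{equation}
To check the last bound, suppose first that $q$ is prime. Then
$d(qm)\le Kd(m)\le Cw_q^{1/60}$ by \eqref{hyp} and \eqref{div}. Otherwise $q\le M$, so
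$qm\le N\le w_q^3$ and \eqref{div} applies directly.

\medskip
{\bf Removing the supremum.} Define
\[
W=\sum_{q\in\QQ}w_q^{9/10},\qquad
G_{l,m}=\sum_{q\in\QQ}w_q^{-9/10}X_{q,l}X_{q,m}.
\]
Apply the Cauchy--Schwarz inequality to the sum over $q$ in \eqref{bil}, and expand the square:
\begin{equation}\label{CS}
|\DD_N(it)|^2\le W\sum_{q\in\QQ}w_q^{-9/10}\Big|\sum_{m\le M}X_{q,m}\,m^{-it}\Big|^2
\le W\sum_{l,m\le M}|G_{l,m}|.
\end{equation}
The right-hand side does not depend on $t$. By Chebyshev's bound $\pi(x)\le Cx/\log 2x$
(\cite[Theorem 7]{HW}) and \eqref{abel} with $\alpha=9/10$,
\begin{equation}\label{W}
W\le N^{9/10}\Big(\sum_{p\le N}p^{-9/10}+\sum_{q\le M}q^{-9/10}\Big)
\le \frac{CN}{\log N}+CN^{29/30}\le\frac{CN}{\log N}.
\end{equation}

\medskip
{\bf Second moments.} By \eqref{X}, the term of index $q$ in $G_{l,m}$ is at most
$Cw_q^{-4/5}$ in absolute value, and it vanishes unless $m\le w_q$. On the diagonal this gives
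\begin{equation}\label{diag}
\sum_{m\le M}|G_{m,m}|\le C\sum_{q\in\QQ}w_q^{1/5}\le CW.
\end{equation}
If $l<m$, the terms of $G_{l,m}$ are independent and centered. Only those with $q\le N/m$ can
be nonzero, and each is at most $Cm^{-4/5}$ in absolute value. Adding their variances, we find
\[
\E|G_{l,m}|\le\big(\E G_{l,m}^2\big)^{1/2}\le C\,(N/m)^{1/2}\,m^{-4/5}.
\]
Since $G_{l,m}=G_{m,l}$, and there are fewer than $m$ values of $l$ below $m$,
\begin{equation}\label{off}
\sum_{\substack{l,m\le M\\ l\ne m}}\E|G_{l,m}|\le CN^{1/2}\sum_{m\le M}m^{-3/10}
\le CN^{1/2}M^{7/10}=CN^{29/30}.
\end{equation}
Combining \eqref{CS}--\eqref{off}, we obtain
\[
\E\sup_{t\in\R}|\DD_N(it)|^2\le CW\big(W+N^{29/30}\big)\le C\Big(\frac{N}{\log N}\Big)^2.
\]
This proves the theorem for $\s=0$.

\medskip
{\bf The case $0<\s<1$.} By the last estimate and $|\DD_1|=1$, we have
$\E\sup_t|\DD_x(it)|\le Cx/\log2x$ for all real $x\ge1$. Now use \eqref{abel} with
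$\alpha=\s$ and $a_n=\e_nd(n)n^{-it}$, so that $A(x)=\DD_x(it)$. Taking the supremum over $t$
and then the expectation gives
\[
\E\sup_{t\in\R}|\DD_N(\s+it)|
\le \frac{CN^{1-\s}}{\log 2N}+C\int_1^N\frac{dx}{x^{\s}\log2x}
\le\frac{CN^{1-\s}}{\log N}.
\]
\cqfd

\section{Other results}

The argument used little about the signs, the weights or the functions $n^{-it}$. We record
what it gives under weaker assumptions.

\begin{thm}\label{t2}
Let $(\xi_n)$ be real centered random variables with $\E\xi_n^2\le1$, any four of which are
independent. Let the real weights $d(n)$ satisfy $|d(1)|\le1$ and $|d(pm)|\le m^{1/60}$ for all
primes $p$ and all $m\ge1$. Then for $0\le\s<1$ and $N\ge2$
\[
\E\sup_f\Big|\sum_{n\le N}\xi_n\,d(n)f(n)\,n^{-\s}\Big|\le C_\s\frac{N^{1-\s}}{\log N},
\]
where $f$ ranges over all completely multiplicative functions with $|f|\le1$.
\end{thm}

{\bf Proof.} Define $X_{q,m}$ as before, with $\xi_{qm}$ in place of $\e_{qm}$. The assumptions
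give $|d(n)|\le n^{1/60}$ for all $n$, so the argument for \eqref{X} shows that
$\E X_{q,m}^2\le w_q^{1/10}$. Relations \eqref{bil} and \eqref{CS} hold with $f(n)$ in place of
$n^{-it}$, and \eqref{diag} holds in expectation. For $l\ne m$, four-wise independence shows
that the products $X_{q,l}X_{q,m}$, $q\in\QQ$, are orthogonal and have second moments at most
$w_q^{1/5}$. This is all that \eqref{off} requires. The rest of the proof is unchanged.
\cqfd

{\bf Lower bound.} Bohr's inequality \cite{B} states that, for any complex numbers $a_n$,
\begin{equation}\label{bohr}
\sup_{t\in\R}\Big|\sum_{n\le N}a_nn^{-it}\Big|\ge\sum_{p\le N}|a_p|.
\end{equation}
Thus $\sup_t|\DD_N(\s+it)|\ge N^{-\s}\pi(N)\inf_pd(p)$ for $\s\ge0$ and every choice of signs.
By Chebyshev's lower bound and Theorem \ref{t1}, relation \eqref{HQ} therefore holds for all
$0\le\s<1$ and all nonnegative weights satisfying \eqref{hyp} and $\inf_pd(p)>0$.

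\medskip
{\bf On the assumptions.} Two examples show the limits of Theorem \ref{t1}. First, the negative
weights $d(n)=-n^{1/4}2^{-\omega(n)}$ satisfy \eqref{hyp} literally, with $K=1/2$ and $H=1/4$,
because $p^j\ge j$. Since $\omega(n)\to\infty$ along a set of density one
(\cite[Theorem 431]{HW}), we have $\td_2(N)=o(N^{1/4})$, so \eqref{LWb} holds too. Yet
\eqref{bohr} gives $\sup_t|\DD_N(it)|\ge cN^{5/4}/\log N$ with $c>0$. Hence \eqref{LWa} fails,
with or without the factor $\td_2(N)$, and \eqref{hyp} must be read as a condition on
nonnegative weights.

Second, the von Mangoldt function $\Lambda$, which is discussed in \cite[Example 2]{LW2}, does
not satisfy \eqref{hyp}, as one sees by taking $k=1$. Nor does it satisfy \eqref{LWa}. Indeed,
for $d=\Lambda$ one has $\td_2(N)=O(\sqrt{\log N})$, whereas \eqref{bohr} gives
$\sup_t|\DD_N(it)|\ge\sum_{p\le N}\log p\ge cN$.

\end{document}
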